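# Optimal Rates for Tchebycheff Scalarization without Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tchebycheff scalarization (TCH) turns $m$ objectives and a preference vector into one minimax problem. Liu et al. (2026) solve it by online mirror descent with error $O((dRL+U\sqrt{\log m})/\sqrt T)$, using $m$ samples in each of $T$ rounds. Here $d$ is the dimension, and $R$, $L$, $U$ bound the parameters, gradients and losses. We show that for convex losses, mirror descent can reach error $O(U\sqrt{d/T})$ on every convex body, with one sample per round and no dependence on $L$, $R$ or $m$. A refined form of the bound is minimax optimal up to a universal constant for each preference, when $d\ge m$ and $T$ is large. The main ingredient is a bounded mirror map, obtained by averaging a self-concordant barrier along rays. It gives regret $9\sqrt{dT}$ for arbitrary convex losses with values in $[0,1]$, where the classical bound is $O(\sqrt{dT\log T})$. The same analysis replaces $d$ by $\log d$ on the $\ell_1$ ball, and by $1/(p-1)$ on $\ell_p$ balls with $1<p\le2$.

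## 1 Introduction

In multi-objective learning (MOL), one model must serve several conflicting objectives $f_1,\dots,f_m$. A user can express a trade-off through a preference $w$ in the simplex and minimize $\max_i w_if_i(\theta)$. This is Tchebycheff scalarization. The uniform preference gives agnostic federated learning (Mohri et al., 2019) and group distributionally robust optimization, or group DRO (Sagawa et al., 2020).

Liu et al. (2026) analyze an online mirror descent (OMD) solver called OMD-TCH. They assume convex objectives, losses bounded by $U$, $\|\theta\|_\infty\le R$, and stochastic gradients of $\ell_\infty$ norm at most $L$. The best instance of their main theorem bounds the error, with probability $1-\gamma$, by

$$
O\left(\frac{dRL+U\sqrt{\log m}+(dRL+U)\sqrt{\log(1/\gamma)}}{\sqrt T}\right). \tag{1}
$$

Two lines of earlier work bear on this bound. The first concerns the objectives. Stochastic mirror descent for saddle points already gives the $\sqrt{\log m/T}$ term (Nemirovski et al., 2009). Bandit algorithms solve group DRO with one or two samples per round (Soma et al., 2022; Haghtalab et al., 2022; Zhang et al., 2023). Their $O(m\log m/\epsilon^2)$ sample complexity is still quoted as the best known by Bai et al. (2026). All of these results assume bounded gradients, and they retain the term $dRL$ in the setting of (1).

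The second line concerns convex losses of bounded range, whose gradients can be arbitrarily large (see Feldman, 2016). Continuous exponential weights has regret $O(\sqrt{dT\log T})$ for them (Narayanan and Rakhlin, 2010; Bubeck, 2011). Regularizing with a $\nu$-self-concordant barrier gives $O(\sqrt{\nu T\log T})$ (Abernethy et al., 2008; Rakhlin and Sridharan, 2015). On the $\ell_1$ ball one can also shrink the domain until the losses are Lipschitz. This avoids a polynomial factor in $d$, but slows the rate to $(\log d/T)^{1/4}$.

**Table 1: Error of first-order methods at constant confidence, multiplied by $\sqrt T$.** Here $\omega=\|w\|_\infty$. The quantity $S$, defined in (2), is $O(\min\{1,\omega\sqrt{m\log(2m)}\})$. All rows but the first assume convex sample losses.

| Method | Samples per round | Gradient bound | Error $\times\sqrt T$ |
|---|---|---|---|
| (Ada)OMD-TCH | $m$ | needed | $dRL+U\sqrt{\log m}$ |
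| Bandit group DRO | $O(1)$ | needed | $\omega(dRL+U\sqrt{m\log m})$ |
| The same, combined with a barrier | $O(1)$ | none | $\omega U(\sqrt{d\log T}+\sqrt{m\log m})$ |
| **This paper, any convex body** | $1$ | none | $U(\omega\sqrt d+S)$ |
| **This paper, $\ell_1$ ball** | $1$ | none | $U(\omega\sqrt{\log d}+S)$ |

We keep the two-player structure of OMD-TCH and change its mirror maps. The results are as follows.

1. **Optimal regret for bounded convex losses.** We remove the factor $\sqrt{\log T}$ for every barrier (Theorems 3.2 and 3.3). On each $\ell_p$ ball we obtain the rate of bounded *linear* losses. To our knowledge, both results are new even for one objective.
2. **A sharper guarantee for TCH.** Theorem 3.5 replaces (1) by $O(U\sqrt{(d+\log(1/\gamma))/T})$, with $m$ times fewer samples. When $RL\ge U$, the leading term improves by a factor of order at least $\sqrt d$.
3. **A matching lower bound.** Theorem 4.1 shows that the dependence on $d$, $w$, $\gamma$ and $T$ is optimal when $d\ge m$ and $T$ is large.

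Theorem 3.5 assumes that each sample loss is convex, as is usual in group DRO. Liu et al. state convexity only for the means. Under that weaker hypothesis, Theorem 3.8 obtains the rate in item 2 with a method that is not first-order.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\Delta_m$ for the probability simplex. Logarithms are natural. $\mathbb E_t$ denotes expectation given everything before round $t$.

### 2.1 Multi-objective learning

Let $\Theta\subset\mathbb R^d$ be compact and convex. By passing to its affine hull, we assume that it has nonempty interior. The objectives are continuous functions $f_i(\theta)=\mathbb E_{\xi\sim P_i}f_i(\theta;\xi)$ with jointly measurable sample losses. A sample may be a mini-batch, and $P_i$ may come from a fixed training set. For $w\in\Delta_m$, put

$$
\mathrm{TCH}(\theta)=\max_i w_if_i(\theta),\qquad \mathcal L(\theta,\lambda)=\sum_i\lambda_iw_if_i(\theta).
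$$

Let $\theta^*$ minimize $\mathrm{TCH}$, and let $\mathrm{Err}(\theta)=\mathrm{TCH}(\theta)-\mathrm{TCH}(\theta^*)$. Deleting objectives of weight zero cannot decrease $\mathrm{Err}$, so we assume that all $w_i>0$.

The preference enters our bounds through $\omega=\|w\|_\infty$ and

$$
\mu_i=\frac{w_i^2}{\|w\|_2^2},\qquad H=\sum_i\mu_i\log\frac1{\mu_i},\qquad S=\|w\|_2\sqrt{H+\log(3/\gamma)}. \tag{2}
$$

We have $\|w\|_2\le1$ and $\|w\|_2^2H\le\sum_i2w_i^2\log(1/w_i)\le2/e$. Hence $S^2\le1+\log(3/\gamma)$ for every $m$.

### 2.2 Online learning and barriers

For a differentiable convex $\psi$, let $B_\psi(u;x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. If $x^+$ minimizes $\eta\langle g,\cdot\rangle+B_\psi(\cdot\,;x)$ over a convex set, its optimality condition gives, for every $u$ in that set,

$$
\eta\langle g,x-u\rangle\le B_\psi(u;x)-B_\psi(u;x^+)+\big[\eta\langle g,x-x^+\rangle-B_\psi(x^+;x)\big]. \tag{3}
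$$

A $\nu$-self-concordant barrier $F$ for $\Theta$ is a $C^3$ function on $\operatorname{int}\Theta$ that has positive definite Hessian and attains its minimum. We need two of its standard properties (Nesterov and Nemirovskii, 1994). For $x\in\operatorname{int}\Theta$:

- **(F1)** If $h^\top\nabla^2F(x)h\le1$, then $x+h\in\Theta$.
- **(F2)** If $u\in\Theta$ and $0\le s<1$, then $F(x+s(u-x))\le F(x)+\nu\log\frac1{1-s}$.

Every convex body in $\mathbb R^d$ has such a barrier with $\nu=d$ (Lee and Yue, 2021).

## 3 RangeOMD-TCH

Section 3.1 gives the algorithm, and Section 3.2 constructs its mirror maps. Section 3.3 states the guarantees, and Section 3.4 relates the method to earlier ones. Proofs are in Appendix A.

### 3.1 The algorithm

**Formulation.** The algorithm plays the game $\min_\theta\max_{\lambda\in\Delta_m}\mathcal L(\theta,\lambda)$. Divide all losses by $U$, so that they lie in $[-1,1]$. The $\theta$-player uses a mirror map $\psi:\operatorname{int}\Theta\to[0,\kappa]$ that vanishes at an interior point $o$. Put

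$$
\eta=\min\left\{\frac18,\frac12\sqrt{\frac\kappa T}\right\},\qquad\Theta_\eta=(1-\eta)\Theta+\eta o.
$$

Its update is

$$
\theta^{(1)}=o,\qquad\theta^{(t+1)}\in\arg\min_{\theta\in\Theta_\eta}\ \eta\langle g_t,\theta\rangle+B_\psi(\theta;\theta^{(t)}). \tag{4}
$$

The $\lambda$-player has a separate step size for each objective:

$$
\Lambda_i=\log\frac3{\gamma\mu_i},\qquad\alpha_i=\frac{\Lambda_i}{S\sqrt T}.
$$

> **Algorithm 1: RangeOMD-TCH**
>
> Start from $\theta^{(1)}=o$ and $\lambda^{(1)}=\mu$. For $t=1,\dots,T$:
>
> 1. Draw $I_t\sim\lambda^{(t)}$ and $\xi_t\sim P_{I_t}$. Let $\ell_t=w_{I_t}f_{I_t}(\cdot\,;\xi_t)$.
> 2. Apply (4) with a subgradient $g_t$ of $\ell_t/(2\omega)$ at $\theta^{(t)}$.
> 3. Let $y_t=1-f_{I_t}(\theta^{(t)};\xi_t)$ and $\hat r_{t,i}=w_i-\alpha_i^{-1}\log\big(1+\alpha_iw_iy_t\mathbf 1\{I_t=i\}/\lambda_i^{(t)}\big)$.
> 4. Set $\lambda_i^{(t+1)}=\lambda_i^{(t)}\exp(\alpha_i(\hat r_{t,i}-c_t))$, where $c_t$ is the unique number that makes these sum to one.
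>
> Output $\bar\theta=\frac1T\sum_t\theta^{(t)}$.

**Full sampling.** One can also retain the sampling scheme and $\lambda$-update of OMD-TCH. Draw $\xi_{t,i}\sim P_i$ for every $i$, and use $\ell_t=\sum_i\lambda_i^{(t)}w_if_i(\cdot\,;\xi_{t,i})$ in step 2. Start from the uniform $\lambda^{(1)}$ and set

$$
\lambda_i^{(t+1)}\propto\lambda_i^{(t)}\exp\big(\alpha w_if_i(\theta^{(t)};\xi_{t,i})\big),\qquad\alpha=\omega^{-1}\sqrt{2\log m/T}.
$$

### 3.2 Mirror maps for losses of bounded range

**Key idea.** Let $g$ be a subgradient at $x$ of a convex function whose range has length at most one. Then $u\mapsto1+\langle g,x-u\rangle$ is a nonnegative affine function on $\Theta$. A barrier curves enough along every such function to make each step cost $O(\eta)$. However, it is unbounded, and this causes the logarithm in the regret.

We use less curvature and allow a step to cost $\eta(3+\langle g,x-o\rangle)$. A single step may then be expensive. The extra costs, though, add up to $\eta$ times the linearized regret against the starting point $o$, and the same inequality controls that regret. The curvature we need is that of

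$$
\varphi(z)=z\log z-(z+1)\log(z+1),\qquad\varphi''(z)=\frac1{z(z+1)}.
$$

**Definition 3.1.** Let $o\in\operatorname{int}\Theta$, and let $\mathcal A$ be the set of affine functions $a$ with $a\ge0$ on $\Theta$ and $a(o)=1$. A differentiable $\psi:\operatorname{int}\Theta\to[0,\kappa]$ with $\psi(o)=0$ is *$\kappa$-admissible* if $\psi-\varphi\circ a$ is convex on $\operatorname{int}\Theta$ for every $a\in\mathcal A$.

Each $a\in\mathcal A$ is positive on the interior. Taking $a\equiv1$ shows that $\psi$ is convex. The definition is invariant under invertible affine maps, so the size of $\Theta$ plays no role.

**Theorem 3.2 (Regret).** *Let $\psi$ be $\kappa$-admissible. Let $h_1,\dots,h_T$ be convex functions on $\Theta$, possibly chosen adaptively, with $\sup h_t-\inf h_t\le1$. Then (4) with $g_t\in\partial h_t(\theta^{(t)})$ satisfies*

$$
\sum_{t=1}^T\big(h_t(\theta^{(t)})-h_t(u)\big)\le5\sqrt{\kappa T}\qquad\text{for all }u\in\Theta.
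$$

**Theorem 3.3 (Admissible mirror maps).**

*(a) Let $F$ be a $\nu$-self-concordant barrier for $\Theta$ with minimizer $o$. Then*

$$
\psi(x)=3\int_0^1\big(F(o+s(x-o))-F(o)\big)\,ds \tag{5}
$$

*is $3\nu$-admissible. In particular, every convex body has a $3d$-admissible mirror map.*

*(b) Let $\chi(z)=z+(1-z)\log(1-z)$. The following maps are admissible with $o=0$. In the second row, $\Gamma^*$ is the convex conjugate of $\Gamma(y)=\log\frac1N\sum_j\cosh\langle y,v_j\rangle$.*

| $\Theta$ | $\psi(x)$ | $\kappa$ |
|---|---|---|
| $[-1,1]^d$ | $\sum_j(\chi(x_j)+\chi(-x_j))$ | $2d\log2$ |
| $\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$ | $2\Gamma^*(x)$ | $2\log(2N)$ |
| unit $\ell_p$ ball, $1<p\le2$ | $\frac1p\chi(\lVert x\rVert_p^p)+\frac2{p(p-1)}\lVert x\rVert_p^p$ | $2/(p-1)$ |
| unit $\ell_p$ ball, $2\le p<\infty$ | $\frac12\chi(\lVert x\rVert_p^2)+(p-1)\lVert x\rVert_2^2$ | $p\,d^{1-2/p}$ |

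Together, the two theorems give regret at most $9\sqrt{dT}$ on every convex body.

**Complexity analysis.** On $[-1,1]^d$, update (4) replaces $\theta_j$ by $\tanh(\operatorname{artanh}\theta_j-\eta g_{t,j}/2)$ and clips it to $[-(1-\eta),1-\eta]$. A round then needs one gradient, $O(d)$ further operations, and the root of a monotone scalar equation with $m$ terms. On a general body, the cost depends on the barrier.

### 3.3 Theoretical convergence guarantees

**Assumption 3.4.** For all $i$ and $\xi$, the function $f_i(\cdot\,;\xi)$ is convex on $\Theta$ and takes values in $[-U,U]$.

The main theorem applies to any output $\hat\theta$ that satisfies

$$
f_i(\hat\theta)\le\frac1T\sum_{t=1}^Tf_i(\theta^{(t)})\qquad\text{for all }i\in[m]. \tag{6}
$$

The average $\bar\theta$ satisfies (6) by convexity. So does the adaptive conversion of Liu et al., because it only moves weight to iterates that are no worse in any objective. As in their proof, this requires dominance to be decided with the true objective values.

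**Theorem 3.5 (Main theorem).** *Suppose Assumption 3.4 holds and $\psi$ is $\kappa$-admissible. Let $T\ge1$ and $0<\gamma<1$, and let $\hat\theta$ satisfy (6).*

*(a) For Algorithm 1, with probability at least $1-\gamma$,*

$$
\mathrm{Err}(\hat\theta)\le\frac U{\sqrt T}\big(10\,\omega\sqrt\kappa+13\,S\big).
$$

*(b) For the full-sampling variant, with probability at least $1-\gamma$,*

$$
\mathrm{Err}(\hat\theta)\le\frac{\omega U}{\sqrt T}\Big(10\sqrt\kappa+5\sqrt{\log(m/\gamma)}\Big).
$$

Substituting Theorem 3.3 gives explicit rates.

**Corollary 3.6.** *Under Assumption 3.4, on every convex body and for every preference, Algorithm 1 with a $3d$-admissible map satisfies, with probability at least $1-\gamma$,*

$$
\mathrm{Err}(\bar\theta)\le\frac U{\sqrt T}\big(18\,\omega\sqrt d+13\,S\big)\le\frac U{\sqrt T}\Big(18\sqrt d+13\sqrt{1+\log(3/\gamma)}\Big).
$$

*On an $\ell_p$ ball of any radius, the maps of Theorem 3.3(b) replace $d$ by $\log(2d)$ if $p=1$, by $1/(p-1)$ if $1<p\le2$, and by $p\,d^{1-2/p}$ if $2\le p<\infty$.*

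**Remark 3.7.** The proof uses the $\theta$-player only through its regret. If $L$ and $R$ are available, projected gradient descent has regret at most $2\omega dRL\sqrt T$ on the unscaled weighted losses. Choosing the better player replaces $10U\sqrt\kappa$ by $\min\{10U\sqrt\kappa,\,2dRL\}$. For $m\ge2$, the resulting bound is never worse than (1), up to a universal constant.

The next result uses only convexity of the means and boundedness of the sample losses. Both are among the hypotheses behind (1).

**Theorem 3.8 (Convex means).** *Suppose each $f_i$ is convex and $|f_i(\theta;\xi)|\le U$. Draw $T$ independent pairs $I_t\sim w$, $\xi_t\sim P_{I_t}$, and set*

$$
\widehat{\mathrm{TCH}}(\theta)=\max_i\frac1T\sum_t\mathbf 1\{I_t=i\}f_i(\theta;\xi_t),\qquad k=d+\log\frac1\gamma,\qquad\beta=\frac{\sqrt{kT}}{2U}.
$$

*Draw $\hat\theta$ from the density on $\Theta$ proportional to $\exp(-\beta\,\widehat{\mathrm{TCH}})$. Then $\mathrm{Err}(\hat\theta)\le10U\sqrt{k/T}$ with probability at least $1-\gamma$.*

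This estimator uses each sample loss on the whole domain, and we make no claim about its running time.

### 3.4 Conceptual comparison

**Group DRO.** The absence of $m$ from Corollary 3.6 uses the normalization $\sum_iw_i=1$, under which (1) is also stated. For the unweighted objective $\max_if_i$, the corollary gives sample complexity $O(U^2(d+m\log(m/\gamma))/\epsilon^2)$ for $\gamma\le1/2$. The second term agrees with the known group DRO bound, and the first is the improvement. Our $\lambda$-player combines two existing tools: the weighted entropy of multi-scale online learning (Bubeck et al., 2017), and a logarithmic form of implicit exploration (Neu, 2015).

**Barrier and portfolio methods.** Bounding a gradient in a local norm by (F1) goes back to Abernethy et al. (2008). Mixing with a central point is standard in portfolio selection (Helmbold et al., 1998). On the simplex, Soft-Bayes (Orseau et al., 2017) also controls large gradients through their cumulative effect. The new components here are the curvature condition of Definition 3.1 and the construction (5), which meets it on every body.

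**Gibbs estimators.** Theorem 3.8 uses localization in the sense of Catoni (2007). For one objective with convex sample losses, an in-expectation bound of this order follows by combining Kalai and Vempala (2006) with Xu and Raginsky (2017). We include the theorem to show that the improvement over (1) does not depend on strengthening the convexity hypothesis.

## 4 Lower bounds

Our lower bound allows an algorithm to choose objectives adaptively and to see each sampled loss function in full.

**Theorem 4.1.** *Let $w\in\Delta_m$ have positive entries. Let $d\ge m$, $0<\gamma\le1/200$ and*

$$
T\ge\max\left\{d,\ \frac{H+\log(1/\gamma)}{\min_i\mu_i}\right\}.
$$

*For every algorithm that draws at most $T$ samples, there is an instance on $[-R,R]^d$ satisfying Assumption 3.4 on which, with probability greater than $\gamma$,*

$$
\mathrm{Err}(\hat\theta)\ge\frac U{32\sqrt T}\big(\omega\sqrt d+S\big).
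$$

*Its sample losses are affine, with gradients of $\ell_\infty$ norm at most $U/R$.*

Thus Corollary 3.6 is optimal in this range, even if one also assumes a gradient bound $L\ge U/R$. The proof uses standard testing arguments. At the uniform preference, the second term parallels the lower bound of Haghtalab et al. (2022) for finite classes.

**Remark 4.2 (Other domains).** For fixed $p$ and large $T$, the dependence on $d$ in our $\ell_p$ bounds matches the minimax rates for bounded linear losses (see Levy and Duchi, 2019). Such agreement fails on some domains. On the simplex, bounded linear losses admit the rate $\sqrt{\log d/T}$, whereas bounded convex losses force $\Omega(\sqrt{d/T})$ (Appendix A.5). Hence symmetry cannot be dropped from the polytope case of Theorem 3.3.

## 5 Conclusion

For convex losses, Tchebycheff scalarization needs no gradient bound. Mirror descent with a radially averaged barrier reaches error $O(U\sqrt{d/T})$ from $T$ samples, and its preference-dependent bound is optimal for $d\ge m$ and large $T$. We have not determined the exact rate for each preference when $m$ is much larger than $d$, nor the best constant for each individual domain. The paper is theoretical and reports no experiments.

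## A Proofs

### A.1 Theorem 3.2: the regret bound

We first bound the bracket in (3).

**Lemma A.1.** *Let $\psi$ be admissible, $0<\eta\le1/8$ and $x,x'\in\Theta_\eta$. If $\langle g,u-x\rangle\le1$ for all $u\in\Theta$, then*

$$
\eta\langle g,x-x'\rangle-B_\psi(x';x)\le\eta^2\big(3+\langle g,x-o\rangle\big).
$$

*Proof.* The affine function $u\mapsto1+\langle g,x-u\rangle$ is nonnegative on $\Theta$ and equals one at $x$. Its value $b=1+\langle g,x-o\rangle$ at the interior point $o$ is therefore positive, and

$$
a(u)=\frac{1+\langle g,x-u\rangle}b
$$

belongs to $\mathcal A$. Since $x\in\Theta_\eta$, we have $1/b=a(x)\ge\eta a(o)=\eta$. Thus $z=\eta b$ lies in $(0,1]$.

Admissibility gives $B_\psi(x';x)\ge B_\varphi(a(x');1/b)$. Also, $\eta\langle g,x-x'\rangle=z(a(x')-1/b)$. The left side of the claim is therefore at most

$$
\sup_{A>0}\big\{z(A-1/b)-B_\varphi(A;1/b)\big\}=\varphi^*(y+z)-\varphi^*(y)-\eta, \tag{7}
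$$

where $y=\varphi'(1/b)=-\log(1+b)$, and the conjugate is $\varphi^*(s)=-\log(1-e^s)$ for $s<0$.

Put $v=(e^z-1)/b$. Because $z\le1$,

$$
v\le\eta+\eta^2b\qquad\text{and}\qquad v\le(e-1)\eta<0.22.
$$

In particular $y+z<0$, and (7) equals $-\log(1-v)-\eta$. Finally,

$$
-\log(1-v)-\eta\le v-\eta+\frac{v^2}{2(1-v)}\le\eta^2b+2\eta^2.\qquad\square
$$

*Proof of Theorem 3.2.* If $T<16\kappa$, the regret is at most $T\le4\sqrt{\kappa T}$. Otherwise $\eta=\frac12\sqrt{\kappa/T}$.

The iterates are interior points, so subgradients exist. They satisfy $\langle g_t,u-\theta^{(t)}\rangle\le h_t(u)-h_t(\theta^{(t)})\le1$ on $\Theta$, so Lemma A.1 applies. Since $o$ minimizes $\psi$, we have $B_\psi(u;o)=\psi(u)$. Write $Q(u)=\sum_t\langle g_t,\theta^{(t)}-u\rangle$. Summing (3) gives

$$
Q(u)\le\frac{\psi(u)}\eta+\eta\big(3T+Q(o)\big)\qquad\text{for all }u\in\Theta_\eta. \tag{8}
$$

At $u=o$, this yields $Q(o)\le3\eta T/(1-\eta)\le3T/7$. Substituting back into (8), we get $Q(u)\le\kappa/\eta+\frac{24}7\eta T$ on $\Theta_\eta$.

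For $u\in\Theta$, let $u'=(1-\eta)u+\eta o$. Convexity gives $h_t(u')\le h_t(u)+\eta$. The regret against $u$ is therefore at most

$$
Q(u')+\eta T\le\frac\kappa\eta+\frac{31}7\eta T\le5\sqrt{\kappa T}.\qquad\square
$$

### A.2 Theorem 3.3: the mirror maps

**Part (a).** We have $\psi(o)=0$ and $\psi\ge0$. By (F2),

$$
\psi\le3\nu\int_0^1\log\frac1{1-s}\,ds=3\nu.
$$

Fix $a\in\mathcal A$. By (F1), $a$ is nonnegative at $u\pm h$ whenever $u$ is interior and $h^\top\nabla^2F(u)h\le1$. This means that

$$
\nabla^2F(u)\succeq\frac{\nabla a\nabla a^\top}{a(u)^2}.
$$

Let $x$ be interior and $A=a(x)$. The segment $[o,x]$ is a compact subset of the interior, so we may differentiate (5) under the integral:

$$
\nabla^2\psi(x)=3\int_0^1s^2\,\nabla^2F(o+s(x-o))\,ds\succeq J(A)\,\nabla a\nabla a^\top,\qquad J(A)=\int_0^1\frac{3s^2\,ds}{(1-s+sA)^2}.
$$

If $A\ge1$, the denominator is at most $A^2$, so $J(A)\ge1/A^2$. If $A\le1$, both $3s^2$ and $(1-s+sA)^{-2}$ are nondecreasing in $s$. Chebyshev's integral inequality then gives

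$$
J(A)\ge\int_0^1\frac{ds}{(1-s+sA)^2}=\frac1A.
$$

In both cases $J(A)\ge\varphi''(A)$. Hence $\psi-\varphi\circ a$ is convex.

**Part (b).** Each domain is the unit ball of a norm. So $\mathcal A$ consists of the functions $a=1-\langle g,\cdot\rangle$ with $g$ in the dual unit ball. Since $\varphi''(z)\le1/z$, it suffices to prove

$$
\langle g,h\rangle^2\le a(x)\cdot h^\top\nabla^2\psi(x)h\qquad\text{for all }h. \tag{9}
$$

We need only check (9) at points with no zero coordinate. Indeed, each $\psi$ is $C^1$, so this makes $\psi-\varphi\circ a$ convex on every segment that meets the coordinate hyperplanes in finitely many points. Continuity covers the other segments.

Note that $\chi''(z)=1/(1-z)$, and that $\chi$ increases from $0$ to $1$ on $[0,1]$.

*The cube.* Here $\|g\|_1\le1$, so $a(x)\ge\sum_j|g_j|(1-|x_j|)$. By Cauchy–Schwarz,

$$
\langle g,h\rangle^2\le a(x)\sum_j\frac{h_j^2}{1-|x_j|}.
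$$

The Hessian of $\psi$ is diagonal with entries $\frac1{1-x_j}+\frac1{1+x_j}$, which proves (9). Each summand of $\psi$ lies in $[0,2\log2]$.

*Symmetric polytopes.* We use the standard duality for exponential families. Each interior $x$ is the mean of a unique exponential tilt $\pi_x$ of the uniform law on the $2N$ points $\pm v_j$. The value $\Gamma^*(x)$ is the relative entropy of $\pi_x$ to the uniform law, so it lies in $[0,\log(2N)]$ and vanishes at $0$. Moreover, $\nabla^2\Gamma^*(x)=\Sigma^{-1}$, where $\Sigma$ is the covariance of $\pi_x$.

By symmetry, $0\le a\le2$ on $\Theta$. Hence $g^\top\Sigma g\le\mathbb E_{\pi_x}a^2\le2a(x)$. Now (9) follows from $\langle g,h\rangle^2\le(g^\top\Sigma g)(h^\top\Sigma^{-1}h)$.

*The case $1<p\le2$.* Let $q=p/(p-1)$ and $y_j=|x_j|^{p-2}x_j$. The weighted AM–GM inequality gives $g_j^2|x_j|^{2-p}\le\frac2q|g_j|^q+(1-\frac2q)|x_j|^p$. Equivalently,

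$$
\frac{|g_j|^q}q+\frac{|x_j|^p}p-g_jx_j\ge\frac12|x_j|^{2-p}(g_j-y_j)^2.
$$

Summing over $j$ and using $\|g\|_q\le1$, we get

$$
a(x)\ge\frac{1-\|x\|_p^p}p+\frac12\sum_j|x_j|^{2-p}(g_j-y_j)^2.
$$

Apply Cauchy–Schwarz to $\langle g,h\rangle=\langle y,h\rangle+\sum_j(g_j-y_j)h_j$:

$$
\frac{\langle g,h\rangle^2}{a(x)}\le\frac{p\langle y,h\rangle^2}{1-\|x\|_p^p}+2\sum_j|x_j|^{p-2}h_j^2\le h^\top\nabla^2\psi(x)h.
$$

The last step uses $\nabla\|x\|_p^p=py$, the convexity of $\|x\|_p^p$, and $\chi'\ge0$. Finally, $\psi\le\frac1p+\frac2{p(p-1)}\le\frac2{p-1}$.

*The case $2\le p<\infty$.* Let $q=p/(p-1)$ and $y=\nabla\frac12\|x\|_p^2$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball et al., 1994). Its Bregman divergence from $y$ to $g$ is $\frac12\|g\|_q^2+\frac12\|x\|_p^2-\langle g,x\rangle$. Since $\|g\|_q\le1$ and $\|\cdot\|_q\ge\|\cdot\|_2$,

$$
a(x)\ge\frac{1-\|x\|_p^2}2+\frac{\|g-y\|_2^2}{2(p-1)}.
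$$

As before,

$$
\frac{\langle g,h\rangle^2}{a(x)}\le\frac{2\langle y,h\rangle^2}{1-\|x\|_p^2}+2(p-1)\|h\|_2^2\le h^\top\nabla^2\psi(x)h.
$$

Finally, $\psi\le\frac12+(p-1)d^{1-2/p}\le p\,d^{1-2/p}$. $\square$

### A.3 Theorem 3.5: the convergence rate

Take $U=1$ and put $\Lambda_0=\log(3/\gamma)>1$. The definitions give

$$
S\ge\|w\|_2\sqrt{\Lambda_0}\ge\omega\sqrt{\Lambda_0},\qquad\frac{\Lambda_i}{\alpha_i}=S\sqrt T,\qquad\sum_i\alpha_iw_i^2=\frac S{\sqrt T}. \tag{10}
$$

We use the Azuma–Hoeffding inequality in the following form. If adapted variables $X_t$ lie in a fixed interval of length $b$, then $\sum_t(\mathbb E_tX_t-X_t)\le b\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Lemma A.2.** *If $T\ge4\Lambda_0$, then with probability at least $1-2\gamma/3$, Algorithm 1 satisfies*

$$
\max_i\sum_tw_if_i(\theta^{(t)})\le\sum_t\mathcal L(\theta^{(t)},\lambda^{(t)})+10S\sqrt T.
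$$

*Proof.* **Bounding the estimation error.** By step 3,

$$
\mathbb E_te^{-\alpha_i\hat r_{t,i}}=e^{-\alpha_iw_i}\big(1+\alpha_iw_i(1-f_i(\theta^{(t)}))\big)\le e^{-\alpha_iw_if_i(\theta^{(t)})}.
$$

Apply Markov's inequality to the resulting supermartingale for each $i$. Since $\sum_ie^{-\Lambda_i}=\gamma/3$, with probability at least $1-\gamma/3$ we have

$$
\sum_tw_if_i(\theta^{(t)})\le\sum_t\hat r_{t,i}+S\sqrt T\qquad\text{for all }i. \tag{11}
$$

**Bounding the estimated gains.** Unroll step 4 and use $\lambda_i^{(T+1)}\le1$:

$$
\sum_t(\hat r_{t,i}-c_t)\le\frac{\log(1/\mu_i)}{\alpha_i}\le S\sqrt T.
$$

Define $M_t=\sum_j\lambda_j^{(t)}(e^{\alpha_j\hat r_{t,j}}-1)/\alpha_j$. Step 4 also gives

$$
\lambda_j^{(t)}e^{\alpha_j\hat r_{t,j}}=\lambda_j^{(t+1)}e^{\alpha_jc_t}\ge\lambda_j^{(t+1)}(1+\alpha_jc_t).
$$

Hence $c_t\le M_t+\sum_j(\lambda_j^{(t)}-\lambda_j^{(t+1)})/\alpha_j$. Over $t$, the last term telescopes to at most $\sum_j\mu_j/\alpha_j\le S\sqrt T$. Therefore

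$$
\sum_t\hat r_{t,i}\le\sum_tM_t+2S\sqrt T. \tag{12}
$$

**Bounding $M_t$.** Since $\sqrt{\mu_j}\log(1/\mu_j)\le2/e$, we have $w_j\Lambda_j\le2\|w\|_2\Lambda_0$. Thus $\alpha_jw_j\le2\sqrt{\Lambda_0/T}\le1$. Write $I=I_t$ and

$$
Z_t=\frac{w_Iy_t}{1+\alpha_Iw_Iy_t/\lambda_I^{(t)}}\in[0,2\omega].
$$

Using $e^z\le1+z+z^2$ on $[0,1]$ and (10),

$$
M_t=\sum_j\frac{\lambda_j^{(t)}}{\alpha_j}(e^{\alpha_jw_j}-1)-e^{\alpha_Iw_I}Z_t\le\langle\lambda^{(t)},w\rangle+\frac S{\sqrt T}-Z_t.
$$

Since $0\le y_t\le2$, we also have $Z_t\ge w_Iy_t-4\alpha_Iw_I^2/\lambda_I^{(t)}$. Hence

$$
\mathbb E_tZ_t\ge\langle\lambda^{(t)},w\rangle-\mathcal L(\theta^{(t)},\lambda^{(t)})-\frac{4S}{\sqrt T}.
$$

By Azuma–Hoeffding and (10), $\sum_t(\mathbb E_tZ_t-Z_t)\le\sqrt2\,S\sqrt T$ with probability at least $1-\gamma/3$. On this event,

$$
\sum_tM_t\le\sum_t\mathcal L(\theta^{(t)},\lambda^{(t)})+7S\sqrt T.
$$

Combining this with (11) and (12) proves the lemma. $\square$

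*Proof of Theorem 3.5.* In both variants, $\ell_t$ is convex with values in $[-\omega,\omega]$. Theorem 3.2, applied to $\ell_t/(2\omega)$, gives on every sample path

$$
\sum_t\big(\ell_t(\theta^{(t)})-\ell_t(\theta^*)\big)\le10\,\omega\sqrt{\kappa T}. \tag{13}
$$

Also, $\mathbb E_t\ell_t(\theta^*)=\mathcal L(\theta^*,\lambda^{(t)})\le\mathrm{TCH}(\theta^*)$.

(a) If $T<4\Lambda_0$, then $\mathrm{Err}\le2\omega\le4S/\sqrt T$ and we are done. Otherwise, apply Azuma–Hoeffding to the summands of (13), which lie in $[-2\omega,2\omega]$. With probability at least $1-\gamma/3$,

$$
\sum_t\mathcal L(\theta^{(t)},\lambda^{(t)})\le T\cdot\mathrm{TCH}(\theta^*)+10\,\omega\sqrt{\kappa T}+3S\sqrt T.
$$

Add Lemma A.2, divide by $T$, and use (6).

(b) Let $r_{t,i}=w_if_i(\theta^{(t)};\xi_{t,i})\in[-\omega,\omega]$. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives

$$
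\sum_tr_{t,i}\le\sum_t\ell_t(\theta^{(t)})+\omega\sqrt{2T\log m}\qquad\text{for all }i.
$$

The variables $r_{t,i}-\ell_t(\theta^*)$ lie in $[-2\omega,2\omega]$, and their conditional means are at least $w_if_i(\theta^{(t)})-\mathrm{TCH}(\theta^*)$. Apply Azuma–Hoeffding with $\delta=\gamma/m$ for each $i$, and use (13). With probability at least $1-\gamma$, for all $i$,

$$
\sum_t\big(w_if_i(\theta^{(t)})-\mathrm{TCH}(\theta^*)\big)\le10\,\omega\sqrt{\kappa T}+3\omega\sqrt{2T\log(m/\gamma)}.
$$

Again (6) finishes the proof. $\square$

### A.4 Theorem 3.8: convex means

For fixed $\theta$, the vectors $f_{I_t}(\theta;\xi_t)e_{I_t}\in\mathbb R^m$ are independent and have Euclidean norm at most $U$. Their mean is $(w_if_i(\theta))_i$. Let $Z(\theta)$ be the Euclidean distance between their average and this mean. Then $|\widehat{\mathrm{TCH}}-\mathrm{TCH}|\le Z$ and $\mathbb EZ(\theta)\le U/\sqrt T$.

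Changing one sample changes $Z(\theta)$ by at most $2U/T$. The bounded differences inequality, in its moment generating form, gives

$$
\mathbb Ee^{2\beta Z(\theta)}\le\exp\left(\frac{2\beta U}{\sqrt T}+\frac{2\beta^2U^2}T\right)=e^{\sqrt k+k/2}\le e^{3k/2}.
$$

Let $\pi$ be the law on $\Theta$ with density proportional to $e^{-\beta\,\mathrm{Err}}$. Given the data, the density of $\hat\theta$ relative to $\pi$ is at most

$$
\frac{e^{\beta Z(\theta)}}{\int e^{-\beta Z}d\pi}\le e^{\beta Z(\theta)}\int e^{\beta Z}d\pi,
$$

by Jensen's inequality. Take expectations and use Cauchy–Schwarz. For every fixed measurable set $E$, this gives $\Pr(\hat\theta\in E)\le e^{3k/2}\pi(E)$.

Convexity gives $\mathrm{Err}((\theta+\theta^*)/2)\le\mathrm{Err}(\theta)/2$. Restricting the integral to $(\Theta+\theta^*)/2$ therefore yields

$$
\int_\Theta e^{-\beta\,\mathrm{Err}}\ge2^{-d}\int_\Theta e^{-\beta\,\mathrm{Err}/2}.
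$$

By Markov's inequality, $\pi(\mathrm{Err}>\epsilon)\le2^de^{-\beta\epsilon/2}$. For $\epsilon=10U\sqrt{k/T}$ we have $\beta\epsilon/2=5k/2$. Hence $\Pr(\mathrm{Err}(\hat\theta)>\epsilon)\le2^de^{-k}\le\gamma$. $\square$

### A.5 Theorem 4.1 and Remark 4.2: lower bounds

Rescale so that $R=U=1$. We construct two families indexed by a uniformly random sign vector $s$. For $\tau\le1/2$, the relative entropy between random signs of means $\tau$ and $-\tau$ is $\tau\log\frac{1+\tau}{1-\tau}\le4\tau^2$.

**The dimension term.** Let $s\in\{\pm1\}^d$ and $\tau=\sqrt{d/(8T)}$. One objective of weight $\omega$ has sample loss $(1-\sigma\theta_j)/2$. Here $j$ is uniform on $[d]$, and $\sigma$ is a sign with conditional mean $\tau s_j$. All other objectives are zero. Then

$$
\mathrm{Err}(\hat\theta)=\omega\tau X,\qquad X=\frac1{2d}\sum_j(1-s_j\hat\theta_j)\in[0,1].
$$

We may give the algorithm $T$ samples of the nonzero objective. Flipping $s_j$ changes their law by relative entropy at most $4T\tau^2/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\mathbb E[s_j\hat\theta_j]\le1/2$.

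Thus $\mathbb EX\ge1/4$, which implies $\Pr(X\ge1/8)\ge1/7>\gamma$. On that event the error is at least $\omega\sqrt{d/T}/23$.

**The preference term.** Let $s\in\{\pm1\}^m$, and put

$$
K=H+\log\frac1\gamma,\qquad\epsilon=\frac{\|w\|_2}8\sqrt{\frac KT},\qquad\tau_i=\frac{2\epsilon}{w_i}.
$$

The hypothesis on $T$ ensures $\tau_i\le1/2$. Objective $i$ has sample loss $(\tau_i-\sigma\theta_i)/2$, where $\sigma$ is a sign of mean $\tau_is_i$. Then

$$
\mathrm{Err}(\theta)=\epsilon\max_i(1-s_i\theta_i).
$$

An error below $\epsilon$ therefore requires all $m$ signs to be correct.

Let $n_i$ be the number of samples drawn from objective $i$. Let $Y_i$ be their log-likelihood ratio for $s_i=1$ against $s_i=-1$. Sampling decisions depend only on past observations and internal randomness. So the posterior of $s$ is a product law with log-odds $Y_i$, and the conditional probability of success is at most

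$$
\prod_i\frac1{1+e^{-|Y_i|}}\le\frac1{1+W},\qquad W=\sum_ie^{-|Y_i|}.
$$

The chain rule for relative entropy gives $\mathbb E[s_iY_i]\le4\tau_i^2\,\mathbb En_i$. Also $\mathbb Ee^{-s_iY_i}=1$, because this variable is a likelihood ratio. Since $|z|\le z+2e^{-z-1}$ for all real $z$,

$$
\mathbb E\sum_i\mu_i|Y_i|\le\frac{16\epsilon^2T}{\|w\|_2^2}+\frac2e=\frac K4+\frac2e.
$$

With probability at least $1/2$, the sum is at most $K/2+4/e$. On that event, Jensen's inequality gives

$$
\log W\ge H-\sum_i\mu_i|Y_i|\ge\frac12\log\gamma-\frac4e,
$$

so $W\ge\sqrt\gamma/5$. The error is thus at least $\epsilon$ with probability at least

$$
\mathbb E\frac W{1+W}\ge\frac{\sqrt\gamma}{12}>\gamma.
$$

For $\gamma\le1/200$, we have $\epsilon\ge S/(9\sqrt T)$.

**Combining the terms.** Choose the family with the larger error, and fix an $s$ whose failure probability is at least the average. The theorem follows from $\max\{A/23,B/9\}\ge(A+B)/32$ for $A,B\ge0$. $\square$

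**The simplex.** Take one objective on $\Delta_{2n}$, with coordinates indexed by $(j,\sigma)\in[n]\times\{\pm1\}$, and let $T\ge n$. Draw $(j,\sigma)$ as in the first family with $n$ in place of $d$. Use the convex loss $\max\{0,1-nx_{j,\sigma}\}\in[0,1]$.

Put $y_{j,\sigma}=\min\{1,nx_{j,\sigma}\}$ and $\theta_j=y_{j,+}-y_{j,-}\in[-1,1]$. Since $\sum_{j,\sigma}y_{j,\sigma}\le n$, the expected loss is at least $\frac12-\frac\tau{2n}\sum_js_j\theta_j$. The point with $x_{j,s_j}=1/n$ for all $j$ has expected loss $\frac12-\frac\tau2$. The error is therefore at least $\tau X$, and the argument for the dimension term gives the lower bound $\Omega(\sqrt{n/T})$. $\square$
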